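# The exact benefit of representation learning over neighbor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for exploiting unlabeled data link each datapoint to its nearest neighbors and then work only with the resulting graph. Arora and Risteski proposed a movie-rating model with $k$ genres in which such methods should be weaker than learning a representation. Their argument concerns graphs of bounded degree on polynomially many users.

We determine how far this separation extends. (i) Once the degree exceeds the number of ratings per user by a polylogarithmic factor, we compute the optimal accuracy of graph-based classification. With few labels it has a sharp threshold, at a degree as large as $\Theta(k)$. (ii) We find the exact exponent of the number of users needed by $K$-nearest-neighbor graphs, and show that the model is the worst case for its genre overlap. (iii) With suitable parameters, these graphs need a sample almost as large as the input space, while an encoder is learned in polynomial time. We also show that the contiguity theorem behind the original separation is false as stated.

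## 1 Introduction

A learner can use unlabeled data to fit an *encoder*, which maps each datapoint to its latent description. It can instead build a graph of nearby datapoints and propagate labels along it, as in manifold learning. To compare the two approaches we need to know how much the graph retains.

Arora and Risteski [2] posed this question in a simple model. There are $k$ genres of $m$ movies each, and a fraction $p$ of each genre is common to all of them. Each user rates $T\ll\sqrt m$ movies from one genre, and two users are neighbors if they share at least $\tau$ movies. They argue that the graph is useless when $\tau$ and the average degree are constant. This leaves open whether more neighbors or more users would help.

We show that, when few users are labeled, no algorithm can use the graph before the number of users reaches

$$N_\tau=\frac{k\,\tau!}{1-p^\tau}\Big(\frac m{T^2}\Big)^{\tau}$$

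(Section 4.1). This is the exact threshold when the corresponding degree, about $kp^\tau/(1-p^\tau)$, is somewhat larger than $T$ (Section 4.2). When the degree is much smaller than $T$, the threshold rises by a factor of order $\log k$ (Section 4.3).

The size of the separation therefore depends on how local the graph is. For $\tau=1$ and many genres there is no separation, because $N_1$ is also the threshold for learners that see all the ratings. For graphs with $K=k^\gamma$ nearest neighbors, the cost is $(m/T^2)^{(1-\gamma+o(1))\log k/\log(1/p)}$ users, and it can be made exponential by letting $p\to1$ (Section 4.4).

## 2 A framework for the comparison

**Generative model.** We use the model of [2, Section 5.2]. The movies form disjoint blocks $R,B_1,\dots,B_k$, with $|R|=pm$ and $|B_g|=(1-p)m$. Genre $g$ is $R\cup B_g$. Movies in $R$ are *common* and the others are *private*.

Each of $N$ independent users $v$ picks a uniform genre $g_v$ and rates a uniform $T$-subset $x_v$ of it. Put $z_v=x_v\cap R$ and $c_v=|z_v|$.

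**Graphs.** Write $x\sim y$ if $|x\cap y|\ge\tau$. The graph $G_\tau$ joins $v,v'$ when $x_v\sim x_{v'}$. In the graph $G^{(K)}$, each user points to the $K$ others of largest overlap, with ties broken by independent random priorities. In both graphs, edges carry their overlaps as weights. Euclidean, cosine and Jaccard distances are monotone in the overlap, so they give the same graphs.

**Definition 2.1 (Advantage).** Let $k$ be even and let $\ell:[k]\to\{\pm1\}$ be balanced. Fix a test user $u$, and call $t$ randomly chosen other users *labeled*. A learner sees a graph $G$ and the genres of the labeled users, and outputs $\hat\ell\in\{\pm1\}$. Its advantage is $\mathbb E[\hat\ell\,\ell(g_u)]$. We write $\mathrm{Adv}(G)$ for the maximum over all learners, with no limit on running time.

**Assumptions and notation.** Unless stated otherwise, $p\in(0,1)$ and $\epsilon>0$ are fixed, $m,k\to\infty$, and

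$$k\le m^{O(1)},\qquad \log^9m\le T\le m^{1/2-\epsilon},\qquad 1\le\tau=O(\log m).$$

The letter $C$ denotes large constants, and "w.h.p." means with probability $1-o(1)$. Set

$$\theta=\frac{T^2}m,\qquad q=\frac{\theta^\tau}{\tau!},\qquad d=Np^\tau q,\qquad \mu=\frac{(1-p^\tau)Nq}k,\qquad L=\log^2m.$$

A user has about $d$ neighbors through common movies alone, and about $\mu$ further neighbors. Note that $\mu=N/N_\tau$.

**Basic estimates.** A uniform $b$-subset $y$ of an $n$-set contains any given $i$ points with probability at most $(b/n)^i$. Hence, for a fixed $a$-subset $x$,

$$\Pr[|x\cap y|\ge j]\le (ab/n)^j/j!. \tag{1}$$

If $ab=o(n)$ and $j^2=o(\min(a,b))$, the hypergeometric formula shows that $\Pr[|x\cap y|=j]$ is $1-o(1)$ times this bound.

If $|x|,|x'|\le T$ and $y$ is drawn from any genre, then

$$\Pr[y\sim x,\ y\cap x'\ne\emptyset]\le q\big(\tau|x\cap x'|/T+\theta\big). \tag{2}$$

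Indeed, $y$ must contain either a $\tau$-subset of $x$ meeting $x'$, or a $\tau$-subset of $x$ together with a point of $x'\setminus x$.

Call $v$ *typical* if $|c_v-pT|\le T/L$. Then $(c_v/T)^\tau=(1+o(1))p^\tau$. By Hoeffding's inequality, a user is atypical with probability at most $2e^{-2\log^5m}$.

When $\mu\le m$ we have $\log N=O(L)$, so w.h.p. all users are typical. We also use Chernoff's bound in the following form. Given $e^{O(L)}$ sums of independent $[0,1]$ variables, w.h.p. each is within $O(\sqrt{\lambda L}+L)$ of its mean $\lambda$.

### 2.1 Relation to earlier work

**The original separation.** For constant $\tau$, Theorem 5.1 of [2] shows that a neighbor usually has the wrong genre. Theorem 5.3 of [2] treats the whole graph at bounded degree, by comparison with a stochastic block model. We know of no later improvement for this model.

**Block models.** For large constant $k$ and fixed $\tau$, the block model with the same edge probabilities becomes informative at degree $\Theta(k\log k)$, as shown by Banks, Moore, Neeman and Netrapalli [3]. Its conjectured algorithmic threshold is $\Theta(k^2)$. With many genres, the neighbor graph can be used at degree $\Theta(k)$, even in polynomial time.

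**Reconstructing latent data.** Attribute sets have been recovered from random intersection graphs in [13, 6, 9]. These works concern $\tau=1$, where every attribute creates a clique. Our reconstruction allows $\tau$ to grow, and the users who rated a given movie then induce a very sparse graph. For spherical and Gaussian data, the spectral guarantees of [12, 7] need degree comparable to the ambient dimension, up to logarithms. Ours needs degree comparable to the sparsity $T$.

**Borrowed ideas.** Our first lower bound is in the spirit of information percolation [1, 14], and recolors a cluster as in Swendsen–Wang dynamics [15]. Lemma A.1 adapts the deletion method of Janson and Ruciński [10]. The principle that poorly expanding families of sets concentrate on a few elements appears in [11] for the full Johnson graph. Giant components of intersection graphs are studied in [4], and edges are classified by counting common neighbors in [8].

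### 2.2 Why the graph is not a block model

The proof of Lemma 5.1 in [2] treats the edges as independent given the genres and the counts $c_v$. This fails around a triangle. Triangles are a standard test for intersection graphs [5], and they apply here.

**Proposition 2.2.** Let $\tau$ be fixed, $N\theta^\tau=\Theta(1)$ and $T=o(m^{1/3})$. The number of triangles in $G_\tau$ tends to infinity in probability. Hence, contrary to [2, Theorem 5.3], $G_\tau$ is not contiguous to any Erdős–Rényi graph of bounded average degree.

*Proof.* Let $X$ count the triples of users who all rate some $\tau$ common movies, and put $\pi=\theta^\tau(T/m)^\tau$. A triple qualifies with probability $\Theta(\pi)$. Given one user's ratings, it qualifies with probability at most $\pi$. Thus $\mathbb EX=\Theta(N^3\pi)=\Theta((m/T^3)^\tau)\to\infty$.

By (1), the overlap $r$ of two users satisfies $\mathbb E\binom r\tau^2=O(\theta^\tau)$. Considering pairs of triples with one or two users in common gives

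$$\operatorname{Var}X\le \mathbb EX+O(N^5\pi^2)+O\big(N^4\theta^\tau(T/m)^{2\tau}\big)=O(\mathbb EX).$$

So $X\to\infty$ in probability. The Erdős–Rényi graph has $O(1)$ triangles in expectation. ∎

The intended conclusion, that such a graph does not reveal the labels, is nevertheless true. It is the case $\mu_0=0$ of Theorem 4.1.

## 3 Learning the representation

As observed in [2], encoders are easy to learn in this model. The following crude bound holds for every $p$, including $p$ that depends on $m$.

**Proposition 3.1.** From $O(km^2\log(km))$ unlabeled users, one can w.h.p. compute in polynomial time an encoder that identifies a new user's genre, up to a fixed renaming, with probability at least $1-p^T$.

*Proof.* Two movies in a common genre are rated together by a given user with probability at least $1/(km^2)$. So w.h.p. two movies appear together in the sample exactly when they share a genre. The set $R$ consists of the movies that appear with all others, and the remaining movies split into the cliques $B_g$. The encoder returns the block of any private movie the user rated. It fails only if she rated none. ∎

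When $p^T\to0$, a further $\omega(k)$ labeled users give advantage $1-o(1)$.

## 4 The power of neighbor graphs

### 4.1 A lower bound for every graph-based learner

**Setup.** Take a Galton–Watson tree with Poisson$(\mu)$ offspring, and mark each non-root vertex with probability $\alpha$. Let $\zeta(\mu,\alpha)$ be the probability that the tree is infinite or has a marked vertex. It is the largest solution in $[0,1]$ of

$$\zeta=1-e^{-\mu(\alpha+(1-\alpha)\zeta)},$$

and it is continuous in $\mu$. In particular, $\zeta(\mu,0)>0$ exactly when $\mu>1$.

**Theorem 4.1.** If $\mu\to\mu_0\in[0,\infty)$ and $t/N\to\alpha$, then

$$\mathrm{Adv}(G_\tau)\le\zeta(\mu_0,\alpha)+o(1).$$

For $\tau=1$, the same bound holds for learners that see all the ratings, with the movie names randomly permuted.

The idea is to consider the users tied to $u$ through private movies. If this group is small and unlabeled, it can be moved to many other genres without changing anything the learner sees.

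*Proof.* Identify every $B_g$ with one set $B$. Each $x_v$ becomes a *template* $y_v\subset R\cup B$, and the templates are independent of the genres. Let $H$ join two users when their templates share at least $\tau$ elements, including an element of $B$. Call an edge of $H$ *monochromatic* if its ends have the same genre. The weighted graph $G_\tau$ is determined by the templates and the set of monochromatic edges.

Let $\mathcal C$ be the component of $u$ among the monochromatic edges. Fix $\delta>0$ and an integer $s$. Put $\Delta=\lfloor(\mu_0+\delta)k\rfloor$, and call $v$ *heavy* if $\deg_H v>\Delta$.

*The size of $\mathcal C$.* Given $y_v$, the degree of $v$ is binomial with mean at most $Nq=O(k)$. For typical $v$, the mean is at most

$$N\Big[\binom T\tau-\binom{c_v}\tau\Big](T/m)^\tau=(\mu_0+o(1))k.$$

Chebyshev's inequality and Cauchy–Schwarz give

$$\mathbb E\big[(1+\deg_H v/k)\,\mathbf 1_{v\text{ heavy}}\big]=o(1). \tag{3}$$

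Consider monochromatic paths of length at most $s$ that start at a heavy user $v$ and contain no other heavy user. Given the templates, their expected number is $O_s(1+\deg_Hv/k)$. By (3) and exchangeability of the users, w.h.p. no such path ends at $u$.

Now delete the heavy users and explore the component of $u$. Each newly examined user has genre $g_u$ with probability $1/k$. The size of this component is therefore dominated by that of a branching process with offspring $\mathrm{Bin}(\Delta,1/k)$.

Let $\mathcal E$ be the event that $|\mathcal C|\le s$ and $\mathcal C$ contains no heavy or labeled user. If $Z$ is the size of a Poisson$(\mu_0+\delta)$ tree, the last two paragraphs give

$$\Pr[\mathcal E]\ge\mathbb E\big[(1-\alpha)^{Z-1}\mathbf 1_{Z\le s}\big]-o(1). \tag{4}$$

*Recoloring $\mathcal C$.* Condition on the templates, the labeled set and $\mathcal C$, and suppose that $\mathcal E$ holds. Let $F$ be the set of genres absent from the outer $H$-boundary of $\mathcal C$. This boundary has at most $s\Delta=O(k)$ users. Given $g_u$, their genres are independent and uniform among the other $k-1$. Hence $|F|\to\infty$ in probability.

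Given the genres outside $\mathcal C$, the common genre of $\mathcal C$ is uniform on $F$. Every choice gives the learner the same input. Its conditional advantage is thus at most $|\sum_{g\in F}\ell(g)|/|F|$. By symmetry, $F$ is a uniform subset of $[k]$ given its size. Since $\ell$ is balanced, this ratio has conditional mean at most $|F|^{-1/2}$.

So the advantage is at most $1-\Pr[\mathcal E]+o(1)$. Letting $s\to\infty$ and $\delta\to0$ in (4) proves the first claim.

For $\tau=1$, any two users whose templates share an element of $B$ are adjacent in $H$. Recoloring $\mathcal C$ therefore preserves the whole rating matrix up to renaming movies. This proves the second claim. ∎

### 4.2 $d\gg T$: the lower bound is attained

**Setup.** Split $G_\tau$ into two graphs. The graph $G_{\rm com}$ consists of the pairs with $|z_v\cap z_{v'}|\ge\tau$, and $G_{\rm priv}$ consists of the remaining edges. Edges of $G_{\rm priv}$ never join different genres. They form only about a $\mu/d$ fraction of all edges, and the learner is not told which they are.

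**Theorem 4.2.** Suppose $\mu\to\mu_0\in(0,\infty)$, $t/N\to\alpha$ and $t/k\to\infty$.

(i) If $d\ge T\log^9m$, then w.h.p. the unweighted graph determines all the sets $z_v$, up to renaming movies. Moreover,

$$\mathrm{Adv}(G_\tau)=\zeta(\mu_0,\alpha)+o(1).$$

(ii) If $\tau$ is fixed, $T=o(m^{1/3})$ and $k/(T^\tau\log m)\to\infty$, then a polynomial-time learner attains advantage $\zeta(\mu_0,\alpha)-o(1)$.

Both learners use only the unweighted graph and the binary labels.

With $k\ll t\ll N$ labels, the advantage thus becomes positive exactly at $N=(1+o(1))N_\tau$. For example, take $k=m$ and polylogarithmic $T$. Part (i) then covers every degree $k^{\gamma+o(1)}$ with $0<\gamma<1$, and there $N_\tau=m^{\Theta(\log m)}$.

At the other extreme, take $\tau=1$ and $k\ge T\log^{10}m$. By the second claim of Theorem 4.1, the graph is then asymptotically as useful as the ratings themselves.

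The proof is in Appendix A, and we outline it here. The *audience* of a common movie is the set of users who rated it. An audience is small, and it keeps about a $\tau/(pT)$ fraction of its members' edges. We characterize the audiences as the minimal small sets with high internal degree and few edges to any one outsider.

The difficulty is to rule out impostors among exponentially many sets, in a graph with dependent edges. We show that an impostor would require more independent coincidences between ratings than a union bound permits. Once the audiences are known, the learner deletes $G_{\rm com}$ and searches the remaining component of $u$ for a label.

The efficient learner instead deletes the edges that lie in *many* triangles. This reverses the usual heuristic of trusting edges whose ends share many neighbors.

### 4.3 $d\ll T$: the threshold rises by a logarithm

Some condition relating $d$ to $T$ is necessary in Theorem 4.2.

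**Theorem 4.3.** Let $\tau$ be fixed and $k\log^2k=o(\min(T,m/T^2))$.

(i) If $\mu\le\kappa\log k$ for a constant $0<\kappa<p^\tau/(1-p^\tau)$, then $\mathrm{Adv}(G_\tau)=o(1)$, even with $t=N-1$.

(ii) For every $\alpha>0$ there is a $C$ such that $\mathrm{Adv}(G_\tau)=1-o(1)$ whenever $t\ge\alpha N$ and $\mu\ge C\log k$.

In this regime, the neighbors of $u$ cover only a small part of her ratings. Even with all of their ratings in hand, one cannot tell which edges are due to common movies. Only the number of neighbors in each genre remains useful. The proof is in Appendix B.

For fixed $\tau$ and $T\le m^{1/3}$, Theorems 4.2 and 4.3 locate the change from degree $\Theta(k\log k)$ to degree $\Theta(k)$. It occurs at $k=T$, up to polylogarithmic factors.

### 4.4 The cost of keeping only $K$ neighbors

**Setup.** We now use $G^{(K)}$ and label every user except $u$. The lower bounds then also hold with fewer labels.

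**Theorem 4.4.** Fix $\gamma\in[0,1)$ and $\delta\in(0,1)$. Let $K=k^{\gamma+o(1)}$ and

$$J^*=\frac{(1-\gamma)\log k}{\log(1/p)}.$$

(i) If $N\le(m/T^2)^{(1-\delta)J^*}$, then $\mathrm{Adv}(G^{(K)})=o(1)$.

(ii) If $N\ge(m/T^2)^{(1+\delta)J^*}$, then w.h.p. $g_u$ is the most frequent genre among the $K$ neighbors of $u$. This holds for *every* family of $k$ genres of size $m$ with pairwise intersections at most $pm$.

So no other genre structure with overlap $p$ gives a larger exponent. Letting $p\to1$ gives a separation close to the size of the input space $\mathcal X$, the set of all possible rating sets.

**Theorem 4.5.** For each $\delta\in(0,1/2)$ there is an integer $C$ with the following property. Let

$$T=\lfloor m^{1/3}\rfloor,\qquad (1-p)m=\lceil m\log m/T\rceil,\qquad k=2m^C.$$

An encoder with error at most $1/m$ can be learned with polynomial time and samples. However, $\mathrm{Adv}(G^{(K)})=o(1)$ whenever $K\le m$ and $K<N\le|\mathcal X|^{1-\delta}$. Here $|\mathcal X|\ge e^T$.

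Both lower bounds follow from one inequality.

**Lemma 4.6.** For any $p$ and any integers $0\le J\le c_0\le T$,

$$\mathrm{Adv}(G^{(K)})\le\frac{4K}k\cdot\frac{\binom TJ}{\binom{c_0}J}+4K\Pr[c_u<c_0]+\frac{4N\theta^{J+1}}{(J+1)!}.$$

*Proof.* Replace the private movies of $u$ by movies that nobody else can rate, keeping the same priorities. The resulting input to the learner is independent of $g_u$.

This replacement can only lower overlaps, and only between $u$ and users of her genre. So the graph is unchanged unless an edge, in either direction, joins $u$ to such a user. By exchangeability, incoming and outgoing edges of this kind have the same expected number $\eta$. Hence the advantage is at most $4\eta$.

Given $x_u$, a user whose genre contains $c$ movies of $x_u$ has overlap $j$ with probability

$$f_c(j)=\binom cj\binom{m-c}{T-j}\Big/\binom mT. \tag{5}$$

For $c\ge c_0$ and $j\le J$, we have $f_c(j)/f_T(j)\ge\binom{c_0}J/\binom TJ$.

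Neighbors are selected using only overlaps and priorities. So if $c_u\ge c_0$, Bayes' rule shows that a neighbor with overlap at most $J$ has genre $g_u$ with probability at most $\binom TJ/\big(k\binom{c_0}J\big)$. By (1), the expected number of users with larger overlap is at most $N\theta^{J+1}/(J+1)!$. Adding the contribution of $c_u<c_0$ bounds $\eta$ as required. ∎

*Proof of Theorem 4.4(i).* Take $J=\lceil(1-\delta)J^*\rceil$ and $c_0=\lfloor pT-T/L\rfloor$. Since $J=O(\log m)$, the first term in Lemma 4.6 is $O(Kp^{-J}/k)=k^{-\delta(1-\gamma)+o(1)}$. The second is $o(1)$ by the bound on atypical users. The third is at most $4\theta$. ∎

Part (ii) is proved in Appendix C.

*Proof of Theorem 4.5.* Proposition 3.1 gives the encoder, since $p^T\le1/m$.

For the lower bound, put $b=\lceil8\log m\rceil$, $c_0=T-b$ and $J=\lfloor(1-\delta/2)T\rfloor$. The number of private movies rated by $u$ has mean $(1+o(1))\log m$. By (1), $\Pr[c_u<c_0]\le m^{-8}$ for large $m$. Also,

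$$\binom TJ\Big/\binom{T-b}J=\prod_{i=0}^{b-1}\frac{T-i}{T-J-i}\le(3/\delta)^b\le m^{9\log(3/\delta)}.$$

So the first two terms in Lemma 4.6 vanish if $C\ge2+9\log(3/\delta)$. The third vanishes because

$$\frac{(J+1)!}{\theta^{J+1}}=(m/T)^{(1-\delta/2+o(1))T},\qquad |\mathcal X|=(m/T)^{(1+o(1))T}.\qquad∎$$

## 5 Conclusion

In the model of [2], the benefit of representation learning ranges from nothing to an exponential factor, according to how local the competing graph is. The dependence between edges matters as well: it invalidates the block-model argument, and it lets a learner beat the block-model threshold.

Three limitations remain. The reconstruction in Theorem 4.2(i) uses exhaustive search, and we give an efficient learner only in the range of part (ii). We have not found the exact threshold when $d$ is within polylogarithmic factors of $T$. Finally, our graphs use the ambient metric, as in [2]. A metric fitted to the data, such as one that discounts popular movies, is outside these lower bounds for local graphs.

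## A Proof of Theorem 4.2

Sections A.2 and A.3 recover $G_{\rm priv}$ under the hypotheses of parts (i) and (ii), respectively. Section A.4 turns this into a prediction.

### A.1 A counting lemma

Suppose at most $N$ users hold independent, uniformly random lists of distinct movies from a pool of size $n$. The lists have prescribed lengths, each at most $b<n$. A *slot* is a position in one user's list.

Fix $j\ge1$. A *witness* is a matching of $j$ slots of one user with $j$ slots of another. It is *valid* if each matched pair of slots holds the same movie. A family of witnesses is *$\Delta$-sparse* if, for every set $\Sigma$ of slots, at most $\Delta|\Sigma|$ of its members have a matched pair inside $\Sigma$.

**Lemma A.1.** Let $\pi=(b^2/(n-b))^j/j!$. With probability at least $1-m^{-2}$, the following holds for all sets $A$ of users and all $\Delta>0$. Every $\Delta$-sparse family $\mathcal F$ of valid witnesses between users of $A$ satisfies

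$$|\mathcal F|\le0.55\,\pi|A|^2+O(jL\Delta|A|).$$

*Proof.* Call a sequence of witnesses *free* if every matched pair contains a slot used by no earlier witness. Expose the slots pair by pair, exposing a new slot last in each pair. Each match then has conditional probability at most $1/(n-b)$. So a free sequence of length $r$ is valid with probability at most $(n-b)^{-jr}$.

Each pair of users has at most $b^{2j}/j!$ witnesses. The expected number of valid free sequences of length $r$ in $A$ is therefore at most $(\pi|A|^2/2)^r$.

Take $r=\lceil CL\rceil|A|$. By Markov's inequality, this number exceeds $(0.55\pi|A|^2)^r$ with probability at most $1.1^{-r}$. Since $\log N=O(L)$, these probabilities sum to at most $m^{-2}$ over nonempty $A$.

Now build a free sequence from $\mathcal F$ greedily. At most $2jr$ slots are ever used, so at least $|\mathcal F|-2jr\Delta$ choices are available at each step. Comparing the two counts gives $|\mathcal F|-2jr\Delta\le0.55\pi|A|^2$. ∎

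### A.2 Recovering the common ratings

A user's number of neighbors in her own genre is binomial, with mean at most $Nq/k=O(1)$. So w.h.p. $G_{\rm priv}$ has maximum degree $O(L)$.

Condition on the counts $c_v$, all typical. The sets $z_v$ are then independent uniform subsets of $R$ of these sizes. Order each one randomly. For $w\in R$, let $V_w=\{v:w\in z_v\}$ be its audience. Define

$$n_0=\frac{NT}m,\qquad D=\frac{n_0(p\theta)^{\tau-1}}{(\tau-1)!}=\frac{d\tau}{pT},$$

$$D_0=C(\theta D+L),\qquad D_2=C(\tau D/T+L),\qquad D_1=C\tau LD_2.$$

We have $n_0\ge D\ge\log^9m$ and $T\ge\log^9m$. Hence

$$\tau L(D_0+D_1)=o(D). \tag{6}$$

By (1) and Chernoff's bound, the following hold w.h.p. for all users and all distinct $w,w'\in R$.

- **(a)** $|V_w|=(1+o(1))n_0$ and $|V_w\cap V_{w'}|=o(n_0)$.
- **(b)** Each member of $V_w$ has $(1+o(1))D$ neighbors in $V_w$ in the graph $G_{\rm com}$.
- **(c)** Each user outside $V_w$ has at most $D_0$ neighbors in $V_w$ in the graph $G_\tau$.
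- **(d)** If $\tau\ge2$, each member of $V_w\cap V_{w'}$ has at most $D_2$ neighbors there in $G_{\rm com}$.

For (b)–(d), condition on the ratings of the user in question. The three $G_{\rm com}$-degrees are sums of independent indicators, with means $(1+o(1))D$, $O(\theta D)$ and $O(\tau D/T)$.

**Audiences are expanders.** Let $e(A)$ be the number of $G_{\rm com}$-edges inside $A$. We claim that w.h.p.

$$e(A)\le0.6\,D|A|^2/n_0+D_1|A|\qquad\text{for all }w\text{ and all }A\subseteq V_w. \tag{7}$$

For $\tau=1$ this is trivial, since $D=n_0$. For $\tau\ge2$, condition on $V_w$ and apply Lemma A.1 to the lists $z_v\setminus\{w\}$, with $j=\tau-1$. Here $\pi=(1+o(1))D/n_0$. Choose one valid witness for each edge. By (d), each slot lies in at most $D_2$ of them, so the family is $D_2$-sparse. A union bound over $w$ proves (7).

Subtracting $2e(A)$ from the degree sum in (b) gives

$$e(A,V_w\setminus A)\ge D|A|/3\qquad\text{for }A\subseteq V_w,\ |A|\le|V_w|/2, \tag{8}$$

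where the left side counts the $G_{\rm com}$-edges across the cut.

**There are no impostors.** Call a nonempty set $S$ of at most $2n_0$ users a *candidate* if, in $G_\tau$,

- every member of $S$ has at least $D/2$ neighbors in $S$, and
- every other user has at most $D_0$ neighbors in $S$.

This definition uses only the unweighted graph. By (a)–(c), every audience is a candidate. We show that every candidate contains an audience.

Suppose a candidate $S$ contains none. Fix $w$, and put $A=S\cap V_w$ and $\bar A=V_w\setminus S\ne\emptyset$. Then $e(A,\bar A)\le D_0|\bar A|$. Since $D_0=o(D)$, inequality (8) rules out $|\bar A|\le|V_w|/2$. So (8) applies to $A$, and gives $|A|\le6D_0n_0/D$. By (7),

$$e(A')\le(4D_0+D_1)|A'|\qquad\text{for all }w\text{ and all }A'\subseteq S\cap V_w. \tag{9}$$

Now apply Lemma A.1 to the full lists $z_v$, with $j=\tau$ and $\pi=(1+o(1))d/N$. Choose one valid witness for each $G_{\rm com}$-edge in $S$.

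Given a set $\Sigma$ of slots, let $A'_w$ consist of the users in $S$ whose slot holding $w$ lies in $\Sigma$. Then $\sum_w|A'_w|\le|\Sigma|$. A chosen witness with a matched pair inside $\Sigma$ comes from an edge inside some $A'_w$. By (9), the family is $(4D_0+D_1)$-sparse.

Since $\pi|S|=O(\theta D)$, the lemma and (6) give

$$e(S)\le O\big(\theta D+\tau L(D_0+D_1)\big)|S|=o(D|S|).$$

The graph $G_{\rm priv}$ adds only $O(L|S|)$ edges. This contradicts the minimum degree $D/2$ in $S$.

By (a), no audience contains another. The audiences are therefore exactly the inclusion-minimal candidates. They determine the sets $z_v$ up to renaming, and hence $G_{\rm com}$ and $G_{\rm priv}$.

### A.3 The polynomial-time learner

Assume the hypotheses of part (ii). Put

$$\Lambda=N\binom T\tau\Big/\binom m\tau=\Theta(k/T^\tau)=\omega(\log m).$$

Delete every edge whose ends have at least $\Lambda/2$ common neighbors in $G_\tau$. Given the genres and ratings of the ends $v,v'$, this count is binomial.

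For an edge of $G_{\rm com}$, its mean is at least $(1-o(1))\Lambda$. Indeed, any user who rates a fixed $\tau$-subset of $z_v\cap z_{v'}$ is a common neighbor.

For an edge of $G_{\rm priv}$, users of the same genre contribute $O(1)$ to the mean. Here $|z_v\cap z_{v'}|<\tau$. A common neighbor of another genre rates $j<\tau$ movies of this intersection, and at least $\tau-j$ from each of the two differences. This has probability at most

$$\sum_{j<\tau}2^\tau(T/m)^j\theta^{2(\tau-j)}=O(T^3/m)\,(T/m)^\tau.$$

So the mean is $o(\Lambda)$.

There are $m^{O(1)}$ pairs of users. By Chernoff's bound, w.h.p. the surviving graph is exactly $G_{\rm priv}$.

### A.4 Finding a label

The learner outputs the label of any labeled user in the $G_{\rm priv}$-component of $u$. If there is none, it flips a coin. In view of Theorem 4.1, it remains to show that a label is found with probability at least $\zeta(\mu_0,\alpha)-o(1)$.

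Condition on the genres. W.h.p. there are $n=(1+o(1))N/k$ users of genre $g_u$, and $nq=\Theta(1)$. We work among these users. By (1), a fresh user is a $G_{\rm priv}$-neighbor of a given typical user with probability $(1+o(1))(1-p^\tau)q$.

**Neighborhoods barely overlap.** For a fresh rating set $y$, let $\Gamma(x,x')=\Pr[y\sim x,\ y\sim x']$. If $x,x'$ are disjoint, a union bound gives $\Gamma(x,x')\le q^2$.

Since $N\le m^{O(\tau)}$, inequality (1) shows that w.h.p. all overlaps between users are at most $C\tau$. Put $\beta=C\tau^2/T+\theta$. For such overlaps, (2) gives $\Gamma\le q\beta$.

For random $x'$, apply (2) with $x'$ as the random set:

$$\mathbb E_{x'}\big[\Gamma(x,x')\mathbf 1_{x\cap x'\ne\emptyset}\big]\le\mathbb E_y\big[\mathbf 1_{y\sim x}\,q(\tau|x\cap y|/T+\theta)\big]\le q^2\beta.$$

The last step uses $r\le\tau\binom r\tau$ for $r\ge\tau$, and $\mathbb E\binom{|x\cap y|}\tau\le q$.

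Given $x_v$, the variables $\Gamma(x_v,x_i)\mathbf 1[1\le|x_v\cap x_i|\le C\tau]/(q\beta)$, for $i\ne v$, are independent. They lie in $[0,1]$, and their total mean is at most $nq=O(1)$. So w.h.p. their sum is $O(L)$ for every $v$.

Choose an integer $s$ with $N/t\ll s\ll n$, which is possible because $t\gg k$. Then w.h.p., for every $v$ and every set $I$ of at most $s$ other users,

$$\sum_{i\in I}\Gamma(x_v,x_i)\le sq^2+O(q\beta L)=o(q). \tag{10}$$

**Exploration.** Run breadth-first search from $u$ in $G_{\rm priv}$, revealing ratings only as users are discovered. Stop once $s$ users are found. Abort if a discovered user is atypical, or if (10) fails among the discovered users. Aborting has probability $o(1)$.

Given the history, the undiscovered users are independent, each conditioned not to be adjacent to a processed user. By (10), each is discovered at the next step with probability at least $(1-o(1))(1-p^\tau)q$. At least $n-s$ users remain. Until it stops, the search therefore dominates a branching process whose offspring law tends to Poisson$(\mu_0)$.

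Let $Z'$ be the total size of this process. The labeled set is independent of the graph, so a label is found with probability at least

$$\mathbb E\big[1-(1-t/N)^{\min(Z',s)-1}\big]-o(1).$$

The probability of each finite size converges to its Poisson counterpart, as does the survival probability. Since $st/N\to\infty$, Fatou's lemma gives the lower bound $\zeta(\mu_0,\alpha)-o(1)$. ∎

## B Proof of Theorem 4.3

For (ii), condition on a typical $x_u$. The number of labeled neighbors in genre $g_u$ is binomial with mean $(1+o(1))tq/k$. In any other genre, the mean is $(1+o(1))p^\tau tq/k$. For large $C$, Chernoff's bound and a union bound over genres show that $g_u$ is the most frequent.

We turn to (i). Additional labeled users can be ignored, so assume $t=N-1$ and $\mu=(\kappa+o(1))\log k$. Then $d=\Theta(k\log k)$. With $s=C\log k$, the hypothesis gives

$$sd/T\to0,\qquad sd\theta\to0,\qquad s/\sqrt T\to0. \tag{11}$$

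Write $x=x_u$ and condition on a typical value of $c_u$. Give the learner $c_u$ and two further objects, which together determine its input:

- $\mathcal S$, consisting of all other genres and the weighted edges at $u$;
- $Y$, consisting of all other users' ratings.

Let $\mathbb P_g$ be the law when $g_u=g$. Let $\mathbb P_*$ be the law when the private movies of $u$ come from an extra block used by nobody else.

Fix $g$. Let $S_1$ be the set of neighbors of $u$ in genre $g$, and $S_0$ the set of her other neighbors. Under $\mathbb P_g$, w.h.p. $|S_0|\le2d$, $|S_1|\le s$, and every edge at $u$ has weight exactly $\tau$. We claim that, uniformly over such $\mathcal S$,

$$d_{\rm TV}\big(\mathbb P_g(Y\mid\mathcal S),\ \mathbb P_*(Y\mid\mathcal S)\big)=o(1). \tag{12}$$

Under either law, $\mathcal S$ is independent of $x$ by symmetry. Given $\mathcal S$ and $x$, the other users are independent.

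The pairs $(x_a,x_a\cap x)$ for $a\in S_0$ have the same joint distribution under both laws, so we condition on them. Put $U_0=\bigcup_{a\in S_0}x_a$ and $W=x\cap U_0$. Then $|U_0|\le2dT$ and $|W|\le2d\tau$.

Define a product law $\mathbb Q$ on the remaining users. Members of $S_1$ are drawn from their genre without conditioning. Each non-neighbor $a$ is drawn conditioned on $|x_a\cap W|<\tau$. We show that both conditional laws are close to $\mathbb Q$. The same argument applies to each.

**Step 1: the users in $S_1$.** Given $x$, each rates a uniform $\tau$-subset of $x\cap(R\cup B_g)$ and a uniform $(T-\tau)$-subset of $(R\cup B_g)\setminus x$. Their rating sets are pairwise disjoint and avoid $U_0$, except with probability

$$O\big(s(d+s)(1/T+\theta)\big)=o(1).$$

The same is true under $\mathbb Q$.

Both the actual law and $\mathbb Q$ are invariant under permutations of the movies that preserve the blocks and fix $U_0$ pointwise. For pairwise disjoint sets avoiding $U_0$, the orbit is determined by the counts $(c_a)_{a\in S_1}$. It therefore suffices to compare these counts.

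The counts are independent. Replacing sampling without replacement by independent draws costs $O(\theta)$ per user in total variation. Shifting a binomial variable of variance $\Theta(T)$ by $O(1)$ costs $O(T^{-1/2})$. So each count is within $O(\theta+T^{-1/2})$ of $\mathrm{Bin}(T,p)$ under either law. By (11), the total distance is $o(1)$.

**Step 2: the non-neighbors.** Condition also on the ratings in $S_1$. Let $\nu$ be the resulting law of $x$, and put $U=U_0\cup\bigcup_{a\in S_1}x_a$.

Given $x$, a non-neighbor $a$ has its $\mathbb Q$-law conditioned on $x_a\not\sim x$, because $W\subseteq x$. Let $\pi_a(x)=\mathbb Q[x_a\sim x]=o(1)$. The likelihood ratio with respect to $\mathbb Q$ is

$$\mathcal L=\mathbb E_{x\leftarrow\nu}\prod_a\frac{\mathbf 1[x_a\not\sim x]}{1-\pi_a(x)}.$$

Take independent $x,x'$ from $\nu$, and put $\gamma_a=\mathbb Q[x_a\sim x,\ x_a\sim x']$. Then

$$\mathbb E_{\mathbb Q}\mathcal L^2=\mathbb E_{x,x'}\prod_a\Big(1+\frac{\gamma_a-\pi_a(x)\pi_a(x')}{(1-\pi_a(x))(1-\pi_a(x'))}\Big)\le\mathbb E_{x,x'}\exp\Big(2\sum_a\gamma_a\Big).$$

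Under $\mathbb Q$, the event $x_a\sim x'$ forces $x_a$ to meet $x'\setminus W$. By (2),

$$\sum_a\gamma_a=O(d)\big(|(x\cap x')\setminus W|/T+\theta\big).$$

Moreover, $|(x\cap x')\setminus W|\le s\tau+r$, where $r=|(x\cap x')\setminus U|$.

The law $\nu$ is invariant under block-preserving permutations that fix $U$ pointwise, and $|U|=o(m)$. So any $i$ movies outside $U$ lie in $x'$ with probability at most $(CT/m)^i$. This gives $\mathbb E2^r=\sum_i\mathbb E\binom ri\le e^{O(\theta)}$. Since $d/T\to0$,

$$\mathbb E_{\mathbb Q}\mathcal L^2\le e^{O(sd/T+d\theta)}\,\mathbb E2^r=1+o(1).$$

Hence $\mathbb E_{\mathbb Q}|\mathcal L-1|=o(1)$, which proves (12).

**Step 3: the genres of the neighbors.** By (12), the learner can simulate $Y$ from $\mathcal S$ using $\mathbb P_*$, losing $o(1)$ in advantage. The weights can also be dropped, since w.h.p. they all equal $\tau$.

What remains is the list of independent pairs $(g_a,\mathbf 1[x_a\sim x])$. The edge probability is $q_{\rm in}=(1+o(1))q$ if $g_a=g_u$, and $q_{\rm out}=(1+o(1))p^\tau q$ otherwise.

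As a reference law, make the edges independent of the genres, with probability $\bar q=(q_{\rm in}+(k-1)q_{\rm out})/k$. The likelihood ratios $\mathcal L_g$ of the hypotheses $g_u=g$ satisfy

$$\mathbb E[\mathcal L_g\mathcal L_h]=\Big(1+\frac{(q_{\rm in}-q_{\rm out})^2(\mathbf 1_{g=h}-1/k)}{k\bar q(1-\bar q)}\Big)^{N-1}.$$

For $g\ne h$ this is at most $1$. For $g=h$ it is at most

$$\exp\big((1+o(1))\mu(1-p^\tau)/p^\tau\big)=k^{1-\Omega(1)}.$$

The mixture over either label class thus has $\chi^2$-divergence at most $(2/k)\,k^{1-\Omega(1)}=o(1)$ from the reference law. The two classes are at total variation distance $o(1)$, so the advantage is $o(1)$. ∎

## C Proof of Theorem 4.4(ii)

Put $J=\lceil(1+\delta/2)J^*\rceil$, so that $J\to\infty$ and $J=O(\log m)$. By (1), the expected number of users of genre $g_u$ whose overlap with $u$ is at least $J$ is $(1-o(1))N\theta^J/(kJ!)$. Here $N\theta^J\ge m^{\Omega(J)}$, while $KkJ!=m^{o(J)}$. So w.h.p. all $K$ neighbors of $u$ have overlap at least $J$.

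By Hoeffding's inequality, w.h.p. every other genre contains $c\le pT+T/L$ movies of $x_u$. For such $c$ and any $j\ge J$, formula (5) gives

$$\frac{f_c(j)}{f_T(j)}\le\Big(\frac cT\Big)^J\Big(\frac m{m-2T}\Big)^T\le\rho:=2p^J.$$

Condition on $g_u$, $x_u$, the overlaps with $u$, and the priorities. The genres of the neighbors are then independent. Each equals $g_u$ with probability at least $1/(1+k\rho)$, and any particular wrong genre is at most $\rho$ times as likely.

Put $\beta=\delta(1-\gamma)/5$. For large $k$ we have $k\rho\le Kk^{-2\beta}$.

If $K\le k^\beta$, each neighbor has the wrong genre with probability at most $k^{-\beta}$. By Markov's inequality, w.h.p. a majority have genre $g_u$.

If $K>k^\beta$, the expected number $\lambda$ of neighbors of genre $g_u$ is at least $K/(1+Kk^{-2\beta})\ge k^\beta/2$. Each wrong genre has expected count at most $\rho\lambda=o(\lambda)$. By Chernoff's bound, with probability $1-ke^{-\Omega(\lambda)}=1-o(1)$, only $g_u$ receives more than $\lambda/2$ votes. ∎
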